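\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Dynamic Programming without Error Accumulation:\\ A Convex Program and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grid-based dynamic programming makes an interpolation error at each of its $K$ stages. The usual error bounds therefore require $(K/\eps)^n$ grid points for accuracy $\eps$ in state dimension $n$. This paper determines when the horizon has to appear under the exponent $n$. We consider mean-square nonexpansive systems that are linear up to a term with Lipschitz constant $\theta$. The costs may be nonconvex and the noise may be degenerate. We replace the backward recursion by one convex program in which both sides of the Bellman inequality are blurred. Only the state space is discretized. On a grid of mesh $h$, the error in the value and the suboptimality of the policy are $O((1+\theta K)h\log(K/h))$. We then show that the complexity of the problem is
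\[
\big(\min\{1+\theta K,\sqrt K\}/\eps\big)^n
\]
per action, up to logarithms and a factor $(K/\eps)^3$. The lower bound holds for all randomized algorithms. As a consequence, the value function of a controlled diffusion with Lipschitz data can be computed with $\eps^{-n-O(1)}$ evaluations of the Hamiltonian, where the $O(1)$ term does not depend on $n$. For control-affine systems with costs convex in the control, each evaluation is a convex program.
\end{abstract}

\section{Introduction}

Dynamic programming (DP) in a continuous state space is usually carried out on a grid. The number of grid points is exponential in the state dimension $n$, and for Lipschitz data this cannot be avoided. The base of the exponential, however, also contains the horizon. Each of the $K$ stages adds an error proportional to the mesh $h$, so the mesh is chosen as $\eps/K$, even if the costs and the dynamics are already resolved at scale $\eps$. This paper asks whether the resulting factor $K^n$ belongs to the problem or to the method.

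Earlier work with error bounds falls into two groups. Methods in the first group run a backward recursion and represent the next state by nonnegative weights on grid points. They go back to Bertsekas~\cite{Ber} and Whitt~\cite{Whi}. Our starting point is the method of Yang~\cite{Yang}, in which the weights are optimization variables and the action space is not discretized. Its error is at most of order $Kh$ when the value functions are uniformly Lipschitz. Yang points to continuous time as a direction for extension, and there this bound diverges on a fixed grid. A factor $(K/\eps)^n$ also appears in the analysis of dual dynamic programming by Zhang and Sun~\cite{ZS}. Chow and Tsitsiklis~\cite{CT1,CT2} obtained matching upper and lower bounds for discounted problems. They assume Lipschitz transition densities, which excludes deterministic systems and finitely supported noise.

The same accumulation limits the rates in continuous time. For general controlled diffusions with Lipschitz data, the two-sided bounds for semi-Lagrangian schemes require mesh $\eps^5$~\cite{DJ,PR}; high-order interpolation is studied in~\cite{War}. Mesh $\eps^2$ suffices for first-order equations~\cite{CL} and for diffusions that decompose along lattice directions~\cite{DK}. Bounds linear in the mesh have been reported for deterministic problems under regularity hypotheses on the controls~\cite{FN,AM}. We make no such hypothesis.

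Methods in the second group maximize over subsolutions of the Bellman equation in a finite-dimensional space~\cite{SS,FV}. Mohajerin Esfahani {\it et al.}~\cite{MSKL} add a norm constraint on the coefficients and give explicit error bounds. In these analyses, the error of approximating the value function is multiplied by an effective horizon.

Our method combines the local weights of the first group with the global optimization of the second. The main idea is to put weights on both sides of the Bellman inequality, so that the blur on one side cancels the blur on the other. We obtain three results. First, the error is $O(\Gamma h\log(K/h))$, where $\Gamma=1+\theta K$ and $\theta$ measures the nonlinearity of one step (Theorem~\ref{thm:err}). For linear systems and for time-discretized diffusions, $\Gamma$ is bounded, so the error grows only logarithmically with the horizon. Second, we determine the base of the exponential. It is $\Gamma_*/\eps$, where $\Gamma_*=\min\{\Gamma,\sqrt K\}$, up to logarithms (Theorems~\ref{thm:up} and~\ref{thm:low}). The upper bound includes the cost of solving the convex program, and it provides values and policies for all initial states. Third, in continuous time the complexity lies between $\eps^{-n}$ and $\eps^{-n-O(1)}$ for arbitrary compact action sets (Corollary~\ref{cor:ct}).

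Several ingredients are borrowed. Evaluating the data at displaced points is Krylov's shaking of the coefficients~\cite{Kry}. Steering a system by a simulated copy is the control with a guide of Krasovskii and Subbotin~\cite{KS}. The Gaussian lattice sums are those of quasi-interpolation~\cite{MS}. The solver adapts Sherman's regularizer for box--simplex games~\cite{She,JT} to constraints given by an oracle. The bound $\sqrt K h$ is the familiar variance estimate for Markov chain approximations~\cite{KD}, and the lower bound ends with the standard hidden-bump argument~\cite{NY}.

Section~\ref{sec:setup} describes the problem and the grid. Section~\ref{sec:weak} presents the convex program, its error bound and the algorithm. Section~\ref{sec:gen} treats strong nonlinearities and proves the lower bound. Section~\ref{sec:ct} concerns continuous time.

\section{The Setup}\label{sec:setup}

\subsection{Notation}

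We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Constants $C$, and those in $O(\cdot)$, depend only on $n$ and on the constant $L$ below. The notation $\tilde O(\cdot)$ also hides a polynomial in the size $N$ of the noise support and in the logarithms of the other parameters; its degree depends only on $n$. An \emph{operation} is a real arithmetic operation, a comparison, a table access, a random draw, or an evaluation of an elementary function or of the problem data.

\subsection{Dynamic Programming Problems}

Consider the system
\begin{equation}\label{sys}
x_{t+1}=f_t(x_t,u_t,\xi_t):=A_tx_t+g_t(x_t,u_t,\xi_t),\qquad t=0,\dots,K-1.
\end{equation}
Here $x_t\in\R^n$, the action $u_t$ lies in a compact metric space $\U$, and the disturbances $\xi_t$ are i.i.d.\ with $N$ possible values. A policy $\pi$ selects $u_t$ from the initial state, the past disturbances and independent randomness. If only states are observed, a past disturbance can be drawn from its conditional law given the observed transition. Let
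\[
v^\pi(x):=\E^\pi\Big[\sum_{t=0}^{K-1}r_t(x_t,u_t)+q(x_K)\ \Big|\ x_0=x\Big],\qquad v^\star:=\inf_\pi v^\pi .
\]

\begin{assumption}\label{ass}
The data are continuous in $(x,u)$. There are constants $L,R\ge1$ and $\theta\ge0$ such that the following hold for all $t$, all $u$ and all $x,y\in\R^n$.
\begin{enumerate}
\item The functions $Kr_t(\cdot,u)$ and $q$ are bounded by $L$ in absolute value and are $L$-Lipschitz.
\item $\E|f_t(x,u,\xi)-f_t(y,u,\xi)|^2\le(1+L/K)|x-y|^2$.
\item $\|A_t\|\le1$, and $\Delta:=g_t(x,u,\xi)-g_t(y,u,\xi)$ satisfies
\[
|\E\Delta|\le\theta|x-y|,\qquad \E|\Delta|^2\le\theta|x-y|^2 .
\]
\item Every trajectory that starts in $\mathcal Z_0:=[-1,1]^n$ satisfies $|x_t|\le R$ for $t\le K$.
\end{enumerate}
\end{assumption}

Conditions 1 and 2 keep the value functions bounded and Lipschitz uniformly in $K$. Condition 3 only defines $\theta$, since condition 2 implies it with $A_t=0$ and $\theta=1+L$. Nonexpansive linear systems with additive noise have $\theta=0$. Euler discretizations of controlled diffusions with Lipschitz coefficients have $A_t=I$ and $\theta=O(1/K)$. Put
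\[
\Gamma:=1+\theta K,\qquad \Gamma_*:=\min\{\Gamma,\sqrt K\}.
\]
To treat the last stage like the others, set $r_K(x,u):=q(x)$, $A_K:=0$ and $g_K:=0$.

Our first lemma bounds the effect of evaluating $g_t$ and $r_t$ at slightly wrong points.

\begin{lemma}\label{lem:track}
Suppose that Assumption~\ref{ass} holds. Let $(u_t,y_t)$ be adapted to a filtration $(\mathcal F_t)$ such that $\xi_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Let $x_t$ follow \eqref{sys}, and let
\begin{equation}\label{shaken}
z_{t+1}=A_tz_t+g_t(y_t,u_t,\xi_t).
\end{equation}
If $|x_0-z_0|\le d$ and $\E|y_t-z_t|^2\le d^2$ for $t\le K$, then $\E|x_\tau-z_\tau|^2\le C\Gamma^2d^2$ for every stopping time $\tau\le K$, and
\[
\E\sum_{t=0}^K|r_t(x_t,u_t)-r_t(y_t,u_t)|\le C\Gamma d .
\]
\end{lemma}

\begin{proof}
Put $a_t:=|x_t-z_t|$ and $b_t:=|y_t-z_t|$. Suppressing $(u_t,\xi_t)$, we have
\[
x_{t+1}-z_{t+1}=[f_t(x_t)-f_t(z_t)]+[g_t(z_t)-g_t(y_t)].
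\]
Split the first bracket into $A_t(x_t-z_t)$ and $g_t(x_t)-g_t(z_t)$. By condition 3, the inner product of each part with the second bracket has conditional expectation at most $\theta a_tb_t$. Hence
\[
\E[a_{t+1}^2\mid\mathcal F_t]\le\Big(1+\frac LK\Big)a_t^2+4\theta a_tb_t+\theta b_t^2
\le\Big(1+\frac{L+1}K\Big)a_t^2+\frac{4\Gamma^2}{K}b_t^2 .
\]
It follows that $\E a_{(t+1)\wedge\tau}^2\le(1+\frac{L+1}K)\E a_{t\wedge\tau}^2+4\Gamma^2d^2/K$, and iteration gives the first claim. The second follows from condition 1 and $|x_t-y_t|\le a_t+b_t$.
\end{proof}

\subsection{State Space Discretization}

The nodes are the points of $h\mathbb Z^n$, denoted by $i$, $j$ and $y$. Define
\[
\Lambda:=\log(K/h),\qquad \sigma:=h\sqrt\Lambda,\qquad \delta:=3h\Lambda,\qquad \eta:=h/K=e^{-\Lambda}.
\]
Until the end of Section~\ref{sec:weak}, $h$ is small enough that $\Lambda\ge n$ and $\Gamma\delta\le1$. In particular, every point is within distance $\delta$ of a node.

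Let $\phi_\Sigma$ be the density of $\mathcal N(0,\sigma^2\Sigma)$. The \emph{blur} of a bounded function $c$ on the nodes is
\[
(B_\Sigma c)(x):=h^n\sum_j\phi_\Sigma(x-j)\,c(j),\qquad x\in\R^n .
\]
Let $\hat B_\Sigma c$ be the same sum with the $j$th term multiplied by $\min\{1,(2-|x-j|/\delta)^+\}$. It is continuous in $x$ and has $O(\Lambda^n)$ nonzero terms.

\begin{lemma}\label{lem:gauss}
Let $I\preceq\Sigma,\Sigma'\preceq2I$ and $\|A\|\le1$. The following hold uniformly in $z,b\in\R^n$.
\begin{enumerate}
\item[(a)] $h^n\sum_j\phi_\Sigma(z-j)=1+O(\eta)$, and the terms with $|z-j|>\delta$ contribute $O(\eta)$. Also, $\int_{|x|>\delta}\phi_\Sigma(x)\,dx=O(\eta)$.
\item[(b)] $h^n\sum_j\phi_\Sigma(z-j)\,\phi_{\Sigma'}(Aj-b)=(1+O(\eta))\,\phi_{\Sigma'+A\Sigma A^\top}(Az-b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be a Gaussian density with any mean and with covariance at least $\sigma^2I/2$. Poisson summation gives
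\[
\Big|h^n\sum_j\varphi(j)-1\Big|\le\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-\pi^2\Lambda|k|^2}\le C\eta .
\]
For $|x|>\delta$ we have $\phi_\Sigma(x)\le2^{n/2}e^{-\delta^2/(8\sigma^2)}\phi_{2\Sigma}(x)\le C\eta\,\phi_{2\Sigma}(x)$. These two estimates prove (a).

As a function of $j\in\R^n$, the summand in (b) has integral $\phi_{\Sigma'+A\Sigma A^\top}(Az-b)$. After division by this integral, it is a Gaussian density with inverse covariance $\sigma^{-2}(\Sigma^{-1}+A^\top\Sigma'^{-1}A)\preceq2\sigma^{-2}I$. The first estimate now proves (b).
\end{proof}

By (a), $\hat B_\Sigma c=B_\Sigma c+O(\eta)$ whenever $|c|\le2L$ and $I\preceq\Sigma\preceq2I$. We use this without further comment.

\section{Weakly Nonlinear Systems}\label{sec:weak}

\subsection{Approximation of the Bellman Inequality}

The unknown is a family $c=(c_0,\dots,c_K)$ of functions on the nodes, and $c_{K+1}:=0$. Let $S_t:=I-A_tA_t^\top$, so that $0\preceq S_t\preceq I$. An \emph{index} is a tuple $a=(t,i,y,u)$ with $0\le t\le K$, $u\in\U$, and nodes $i,y$ such that $|i|\le R+2$ and $|y-i|\le2\delta$. Its residual is
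\begin{equation}\label{res}
\mathcal R(c;a):=r_t(y,u)+\E\big[(\hat B_{I+S_t}c_{t+1})(A_ti+g_t(y,u,\xi))\big]-(\hat B_Ic_t)(i).
\end{equation}
This differs from the usual residual in three ways. The current value $c_t$ is blurred as well as the next one. The data are evaluated at all nodes $y$ near $i$. Finally, $S_t$ restores the part of the blur that $A_t$ contracts.

Define
\[
\rho(c):=\min\Big\{0,\ \min_a\mathcal R(c;a)\Big\},\qquad
\hat v_c(x):=(\hat B_{2I}c_0)(x)+(K+1)\rho(c).
\]
Given a finitely supported distribution $\nu$ on $\mathcal Z_0$, we solve
\begin{equation}\label{prog}
\max_{\|c\|_\infty\le2L}\ F_\nu(c):=\int\hat v_c\,d\nu .
\end{equation}
Only finitely many entries of $c$ occur in \eqref{prog}. Each residual is affine in $c$, so \eqref{prog} is a convex program, whatever the dynamics and the costs are.

A \emph{multiplier} is a finitely supported nonnegative measure $\mu$ on the indices with mass at most one. We have $F_\nu(c)=\min_\mu\Lag_\nu(c,\mu)$, where
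\[
\Lag_\nu(c,\mu):=\int\hat B_{2I}c_0\,d\nu+(K+1)\sum_a\mu(a)\mathcal R(c;a).
\]
The duality gap of a pair is $\operatorname{gap}(c,\mu):=\max_{\|c'\|_\infty\le2L}\Lag_\nu(c',\mu)-F_\nu(c)$.

\subsection{Error Bound and Convergence}

We first show that every bounded $c$ gives a lower bound on the value. No regularity of $c$ is needed.

\begin{proposition}\label{prop:lower}
Suppose that Assumption~\ref{ass} holds and that $\|c\|_\infty\le2L$. Then
\[
\hat v_c(x)\le v^\star(x)+C\Gamma\delta\qquad\forall x\in\mathcal Z_0 .
\]
\end{proposition}

\begin{proof}
Let $w_t:=B_{2I}c_t$. Fix $t$, $u$ and a point $z$ with $|z|\le R+1$, and let $y$ be a nearest node to $z$. If $|i-z|\le\delta$, then $(t,i,y,u)$ is an index, so its residual is at least $\rho(c)$. For every node $i$, the expression \eqref{res} is bounded by $C$ in absolute value, and so is $\rho(c)$. By Lemma~\ref{lem:gauss}(a),
\[
h^n\sum_i\phi_I(z-i)\,\mathcal R(c;(t,i,y,u))\ge\rho(c)-C\eta .
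\]
We evaluate the left side by Lemma~\ref{lem:gauss}(b). Since $(I+S_t)+A_tA_t^\top=2I$, both blurs become $B_{2I}$, and therefore
\begin{equation}\label{sub}
r_t(y,u)+\E\big[w_{t+1}(A_tz+g_t(y,u,\xi))\big]-w_t(z)\ge\rho(c)-C\eta .
\end{equation}

Now take any policy $\pi$ from $x\in\mathcal Z_0$. Define $z_t$ by \eqref{shaken}, with $z_0=x$ and with $y_t$ a nearest node to $z_t$. Let $\tau$ be the first $t\le K$ with $|z_t|>R+1$, and let $\tau=K+1$ if there is none. Since $|x_t|\le R$, Lemma~\ref{lem:track} gives
\[
\mathbb P(\tau\le K)\le\E|x_{\tau\wedge K}-z_{\tau\wedge K}|^2\le C\Gamma^2\delta^2\le C\Gamma\delta .
\]
Sum \eqref{sub} over $t<\tau$, using $\rho(c)\le0$ and $w_{K+1}=0$. This yields
\begin{align*}
w_0(x)+(K+1)(\rho(c)-C\eta)&\le\E\Big[\sum_{t<\tau}r_t(y_t,u_t)+w_\tau(z_\tau)\Big]\\
&\le\E\sum_{t=0}^Kr_t(y_t,u_t)+C\,\mathbb P(\tau\le K).
\end{align*}
By Lemma~\ref{lem:track}, the right side is at most $v^\pi(x)+C\Gamma\delta$. The claim follows because $K\eta=h\le\delta$.
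\end{proof}

Next we turn a multiplier $\mu$ into a policy $\pi_\mu$. From the initial state $x$, the controller draws a \emph{guide state} $\tilde z_0\sim\mathcal N(x,3\sigma^2I)$. At stage $t=0,\dots,K$, it draws an index $a=(t,i,y,u)$ with probability proportional to
\begin{equation}\label{weights}
\mu(a)\,\phi_{2I}(\tilde z_t-i)\,\mathbf 1\{|\tilde z_t-i|\le\delta\}
\end{equation}
and sets $(y_t,u_t):=(y,u)$. If all these weights vanish, it takes $y_t:=\tilde z_t$ and a fixed default action. For $t<K$, it applies $u_t$ to the system and updates
\[
\tilde z_{t+1}=A_t\tilde z_t+g_t(y_t,u_t,\xi_t)+\zeta_t ,
\]
where the $\zeta_t\sim\mathcal N(0,3\sigma^2S_t)$ are independent. The cost of the guide is $G_\mu(x):=\E\sum_{t=0}^Kr_t(y_t,u_t)$.

\begin{proposition}\label{prop:policy}
Suppose that Assumption~\ref{ass} holds. For every multiplier $\mu$, we have $|v^{\pi_\mu}-G_\mu|\le C\Gamma\delta$ on $\mathcal Z_0$, and
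\[
\int G_\mu\,d\nu\le\max_{\|c\|_\infty\le2L}\Lag_\nu(c,\mu)+Ch .
\]
\end{proposition}

\begin{proof}
Let $e_0:=\tilde z_0-x$ and $e_{t+1}:=A_te_t+\zeta_t$. Since $A_tA_t^\top+S_t=I$, every $e_t$ has law $\mathcal N(0,3\sigma^2I)$. The process $z_t:=\tilde z_t-e_t$ starts at $x$ and satisfies \eqref{shaken}. Moreover, $|y_t-\tilde z_t|\le3\delta$, so $\E|y_t-z_t|^2\le C\delta^2$. Lemma~\ref{lem:track} gives the first claim.

The guide state is a Markov chain. Let $J_t(z)$ be the expectation of $\sum_{k=t}^Kr_k(y_k,u_k)$ when this chain starts from $z$ at stage $t$, and let $J_{K+1}:=0$. Then $J_t$ is measurable and $|J_t|\le2L$. For $a=(t,i,y,u)$, put
\[
Q_a(z):=r_t(y,u)+\E\big[J_{t+1}(A_tz+g_t(y,u,\xi)+\zeta_t)\big].
\]
Unless the weights \eqref{weights} all vanish at $z$, $J_t(z)$ is the average of the $Q_a(z)$ with these weights. In either case,
\begin{equation}\label{balance}
\sum_{a=(t,i,y,u)}\mu(a)\,\phi_{2I}(z-i)\,\mathbf 1\{|z-i|\le\delta\}\,[Q_a(z)-J_t(z)]=0
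\end{equation}
for each $t$ and $z$.

We test the Lagrangian with $c_t(j):=(\phi_I*J_t)(j)$, which satisfies $\|c\|_\infty\le2L$. Lemma~\ref{lem:gauss}(b) with $A=\Sigma'=I$ gives $B_\Sigma c_t=\phi_{\Sigma+I}*J_t+O(\eta)$ for $I\preceq\Sigma\preceq2I$. Hence
\begin{align*}
\mathcal R(c;a)&=r_t(y,u)+\E\big[(\phi_{2I+S_t}*J_{t+1})(A_ti+g_t(y,u,\xi))\big]-(\phi_{2I}*J_t)(i)+O(\eta)\\
&=\int_{|z-i|\le\delta}\phi_{2I}(z-i)\,[Q_a(z)-J_t(z)]\,dz+O(\eta).
\end{align*}
The second equality uses $2A_tA_t^\top+3S_t=2I+S_t$ and Lemma~\ref{lem:gauss}(a). By \eqref{balance}, $\sum_a\mu(a)\mathcal R(c;a)=O(\eta)$. We also have $B_{2I}c_0=\phi_{3I}*J_0+O(\eta)=G_\mu+O(\eta)$. Thus $\Lag_\nu(c,\mu)=\int G_\mu\,d\nu+O(K\eta)$, which proves the second claim.
\end{proof}

\begin{theorem}[Error Bound]\label{thm:err}
Suppose that Assumption~\ref{ass} holds. The optimal value $F_\nu^\star$ of \eqref{prog} satisfies
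\[
\Big|F_\nu^\star-\int v^\star d\nu\Big|\le C(1+\theta K)\,h\log(K/h).
\]
For every feasible $c$ and every multiplier $\mu$,
\[
0\le\int(v^{\pi_\mu}-v^\star)\,d\nu\le\operatorname{gap}(c,\mu)+C(1+\theta K)\,h\log(K/h),
\]
and there is a pair with zero gap.
\end{theorem}

\begin{proof}
The affine functions $\Lag_\nu(\cdot,\mu)$ form a compact convex set in a finite-dimensional space. The minimax theorem therefore provides a pair with zero gap, and its first component solves \eqref{prog}. For any pair, Propositions~\ref{prop:policy} and~\ref{prop:lower} give
\[
\int v^\star d\nu\le\int v^{\pi_\mu}d\nu\le F_\nu(c)+\operatorname{gap}(c,\mu)+C\Gamma\delta
\le\int v^\star d\nu+\operatorname{gap}(c,\mu)+2C\Gamma\delta .
\]
Both estimates follow, since $\delta=3h\log(K/h)$.
\end{proof}

\subsection{A Primal--Dual Algorithm}

The program \eqref{prog} couples all stages and nodes. A solver whose running time is a power larger than one of the program size would enlarge the exponent $n$. The next lemma avoids this by using the locality of the constraints. It is proved in Appendix~\ref{app}.

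\begin{lemma}\label{lem:solver}
For $j=1,\dots,m$, let $\mathcal P_j$ be a compact set of affine functions $p(c)=\langle p',c\rangle+p(0)$ on $\R^D$ with $|p'|\le1$ and $|p(0)|\le1$. Suppose that the members of $\mathcal P_j$ depend only on a given set $\mathcal S_j$ of at most $s$ coordinates, where $s\ge1$. Fix $b\in\R^D$. For $c\in[-1,1]^D$ and $\omega=(\lambda_j,p_j)_{j\le m}$, with $\lambda$ a probability vector and $p_j\in\operatorname{conv}\mathcal P_j$, let
\[
\Lag(c,\omega):=\langle b,c\rangle+\sum_j\lambda_jp_j(c).
\]
For any $T\ge1$, one can compute $(\bar c,\bar\omega)$ such that
\[
\max_c\Lag(c,\bar\omega)-\min_\omega\Lag(\bar c,\omega)\le50s(1+\log m)/T .
\]
This takes $T(D+m)\operatorname{poly}(s,\log T)$ operations and calls to an oracle that, given $j$ and $c\in\R^{\mathcal S_j}$, returns a minimizer of $p(c)$ over $\mathcal P_j$. Each $\bar p_j$ is returned as a convex combination of at most $s+2$ oracle outputs.
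\end{lemma}

Given $\eps\in(0,1/2]$, cover $\U$ by $P$ compact \emph{pieces} such that
\begin{equation}\label{piece}
|g_t(y,u,\xi)-g_t(y,u',\xi)|\le\eps/\Gamma_*
\end{equation}
for all $t,y,\xi$ and all $u,u'$ in the same piece. A \emph{one-step problem} asks for a minimizer, over one piece, of $r_t(y,u)+\E[\psi(g_t(y,u,\xi))]$, where $\psi$ is a given local weighted sum of grid values. As in the general method of~\cite{Yang}, we count such a minimization as a single step. If $\U$ is finite, we take singletons as pieces. Then $P=|\U|$, and a one-step problem is just an evaluation. In continuous time, one piece suffices for any $\U$.

An algorithm \emph{solves the problem to accuracy $\eps$} if it returns a function $\hat v$ and a policy $\pi$ such that $|\hat v-v^\star|\le\eps$ and $v^\pi\le v^\star+\eps$ on all of $\mathcal Z_0$. Theorem~\ref{thm:err} controls only an average over $\nu$. The following procedure makes the bound uniform.

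\medskip\noindent\textbf{Algorithm 1.} Let $\mathcal X\subset\mathcal Z_0$ be a $\delta$-net with $O(\delta^{-n})$ points. Repeat the following until $\mathcal X$ is empty.
\begin{enumerate}
\item Let $\nu$ be uniform on $\mathcal X$. Compute a pair $(c,\mu)$ with gap at most $\Gamma\delta$.
\item For each $x\in\mathcal X$, simulate the guide to obtain $\hat G(x)$ with $|\hat G(x)-G_\mu(x)|\le\Gamma\delta$.
\item Remove from $\mathcal X$ the $\lceil|\mathcal X|/2\rceil$ points with the smallest $\hat G(x)-\hat v_c(x)$. Assign to each of them the value $\hat v_c(x)$ and the policy $\pi_\mu$.
\end{enumerate}
At any other initial state, use the value and the action process of a nearest net point.

\begin{proposition}\label{prop:alg}
Suppose that Assumption~\ref{ass} holds and that $\Gamma\le\sqrt K$. For a suitable $h$, Algorithm 1 solves the problem to accuracy $\eps$ with probability at least $1-\eps$. The number of operations and one-step problems is
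\begin{equation}\label{cost}
\tilde O\bigg(P\Big(\frac{K^2}{\eps}+\frac K{\eps^2}\Big)\Big(\frac{R\,\Gamma_*}{\eps}\Big)^n\bigg).
\end{equation}
\end{proposition}

\begin{proof}
Choose $h$ so that $\eps_0:=\Gamma\delta$ is a sufficiently small constant multiple of $\eps$. By Propositions~\ref{prop:lower} and~\ref{prop:policy}, there is a constant $C_1$ such that, in each round,
\begin{equation}\label{sandwich}
\hat v_c-C_1\eps_0\le v^\star\le v^{\pi_\mu}\le G_\mu+C_1\eps_0,\qquad \int(G_\mu-\hat v_c)\,d\nu\le C_1\eps_0 .
\end{equation}
Apply Markov's inequality to $G_\mu-\hat v_c+2C_1\eps_0\ge0$. At least half of the points of $\mathcal X$ satisfy $G_\mu-\hat v_c\le4C_1\eps_0$. If Step 2 succeeds, every removed point therefore satisfies $G_\mu-\hat v_c\le(4C_1+2)\eps_0$. By \eqref{sandwich}, its value and policy are accurate to $C\eps_0$. Lemma~\ref{lem:track} with $y_t=z_t$ extends this from the net to $\mathcal Z_0$.

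There are $\tilde O(1)$ rounds. For Step 1, group the residuals by $(t,i,y)$ and by the piece containing $u$, and add one group consisting of the zero function. There are $\tilde O(PK(R\Gamma/\eps)^n)$ groups. By \eqref{piece}, each involves $s=O(N\Lambda^n)$ entries of $c$. The absolute values of the coefficients of a residual sum to $O(1)$. After rescaling $c$ and dividing $\Lag_\nu$ by $C(K+1)$, Lemma~\ref{lem:solver} applies with $T=\tilde O(K/\eps)$.

The resulting multiplier has at most $s+2$ indices per group, so one stage of the guide costs $\tilde O(P)$ operations. The total cost of a run lies in $[-2L,2L]$. By Hoeffding's inequality, $\tilde O(\eps^{-2})$ runs per point make all estimates in Step 2 accurate with probability at least $1-\eps$. Adding the costs of the two steps gives \eqref{cost}.
\end{proof}

For a single initial distribution only Step 1 is needed, and the computation is deterministic.

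\section{General Nonlinear Systems}\label{sec:gen}

\subsection{Upper Bound}

When $\Gamma>\sqrt K$, we return to the backward recursion. Let $\gamma_j(x)$ be the multilinear interpolation weights on $h\mathbb Z^n$. Set $\tilde v_{K+1}:=0$, and set $\tilde v_t(i):=0$ for $|i|>R+1$. At the other nodes, let
\begin{equation}\label{rec}
\tilde v_t(i):=\min_{u\in\U}\Big\{r_t(i,u)+\E\sum_j\gamma_j(f_t(i,u,\xi))\,\tilde v_{t+1}(j)\Big\}.
\end{equation}

\begin{proposition}\label{prop:sqrt}
Suppose that Assumption~\ref{ass} holds and that $\sqrt Kh\le1$. Then \eqref{rec} solves the problem to accuracy $C\sqrt Kh$, with $\hat v(x):=\sum_j\gamma_j(x)\tilde v_0(j)$.
\end{proposition}

\begin{proof}
The number $\hat v(x)$ is the optimal value of a controlled chain on the nodes. In this chain, $z_0$ is drawn from $\gamma(x)$, $z_{t+1}$ is drawn from $\gamma(f_t(z_t,u_t,\xi_t))$, and costs stop once $|z_t|>R+1$. Run the chain and the system with the same disturbances and any common adapted action process. The rounding error has conditional mean zero and length at most $\sqrt nh$. Hence
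\[
\E\big[|x_{t+1}-z_{t+1}|^2\mid\mathcal F_t\big]\le(1+L/K)|x_t-z_t|^2+nh^2 .
\]
As in Lemma~\ref{lem:track}, $\E|x_\tau-z_\tau|^2\le CKh^2$ for all stopping times $\tau\le K$. Thus the chain leaves the ball with probability at most $CKh^2$, and the two expected costs differ by at most $C\sqrt Kh$. Taking infima over action processes proves the bound on $\hat v$. The policy simulates the chain and applies its optimal actions.
\end{proof}

\begin{remark}
The recursion does not benefit from a small $\theta$. Take $x_{t+1}=x_t+(-1)^th/2$ with $K$ even, no running cost, and $q(x)=\min\{|x|,1\}$. Then $\theta=0$ and $v^\star(0)=0$. The chain ends at a centered binomial variable with variance $Kh^2/4$, so $\hat v(0)$ is of order $\sqrt Kh$. In one dimension, \eqref{rec} is the bi-level scheme of~\cite{Yang}, apart from the truncation of the domain.
\end{remark}

\begin{theorem}[Upper Bound]\label{thm:up}
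Under Assumption~\ref{ass}, the problem can be solved to accuracy $\eps$, with probability at least $1-\eps$, using \eqref{cost} operations and one-step problems. If $\U$ is finite, the total number of operations is
\[
\tilde O\big(|\U|\,(K/\eps)^2\,(R\,\Gamma_*/\eps)^n\big).
\]
\end{theorem}

\begin{proof}
If $\Gamma\le\sqrt K$, use Proposition~\ref{prop:alg}. Otherwise use Proposition~\ref{prop:sqrt} with $h$ of order $\eps/\sqrt K$. This requires $O(PK(R/h)^n)$ one-step problems.
\end{proof}

\subsection{Lower Bound}

We now show that no method has a smaller base than $\Gamma_*/\eps$, apart from a logarithm. The algorithm knows the matrices $A_t$ and may evaluate $f_t$, $r_t$ and $q$ at adaptively chosen points.

\begin{theorem}[Lower Bound]\label{thm:low}
Let $n\ge2$, $\theta\ge0$ and $\eps\in(0,1/2]$, and let $M$ be a positive integer. Put $\kappa:=\log_2(K/\eps)$, and suppose that $2\kappa\le K$ and $48\eps\kappa\le1$. Consider the deterministic problems with $|\U|=2^{n-1}M$ that satisfy Assumption~\ref{ass} with $L=2$ and $R=2\sqrt n$. Any randomized algorithm that estimates $v^\star(0)$ within $\eps$ with probability at least $2/3$ on each of them makes, in the worst case, at least
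\[
\frac M3\Big(\frac{\Gamma_*}{48\,\eps\kappa}\Big)^{n-1}
\]
evaluations.
\end{theorem}

\begin{proof}
Let $\vartheta:=\min\{\theta,K^{-1/2}\}$ and $\Gamma':=1+\vartheta K$, so that $\Gamma_*\le\Gamma'\le2K$. Let $k$ be the integer with
\[
2^k\le\Gamma'/(24\eps\kappa)<2^{k+1}.
\]
Then $k\ge1$, $k+2\le\kappa$ and $\Gamma'2^{-k}\le1$.

Write the state as $(a,z)\in\R\times\R^{n-1}$ and the action as $(\beta,\iota)\in\{0,1\}^{n-1}\times\{1,\dots,M\}$. For a function $\psi(z,\iota)$, consider
\[
a_{t+1}=a_t-\vartheta\,\psi(z_t,\iota_t),\qquad z_{t+1}=(z_t+\beta_t)/2 .
\]
The running cost is $-\psi(z,\iota)/K$, and $q(a,z)$ is the projection of $a$ onto $[-2,2]$. The \emph{null problem} has $\psi=0$, and its value at the origin is zero. An \emph{alternative} is specified by an open dyadic cube $\mathcal C\subset[0,1]^{n-1}$ of side $2^{-k}$ and a label $\iota^*$. It has
\[
\psi(z,\iota):=\operatorname{dist}(z,\R^{n-1}\setminus\mathcal C)\,\mathbf 1\{\iota=\iota^*\}.
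\]

We check Assumption~\ref{ass}. Condition 1 is clear. Condition 3 holds with $A_t=\operatorname{diag}(1,I/2)$, because $\psi$ is $1$-Lipschitz in $z$ and $\vartheta^2\le\vartheta\le\theta$. Condition 2 follows from
\[
(|\Delta a|+\vartheta|\Delta z|)^2+\tfrac14|\Delta z|^2\le\Big(1+\frac2K\Big)|\Delta a|^2+\Big(\Big(1+\frac K2\Big)\vartheta^2+\frac14\Big)|\Delta z|^2
\]
and $\vartheta^2\le1/K$. Finally, $z_t$ stays in $[-1,1]^{n-1}$, and $a_t$ moves by at most $\vartheta K2^{-k}\le1$ in total. This gives condition 4.

From any point of $[0,1]^{n-1}$, the controller can reach any closed dyadic cube of side $2^{-k-2}$ in $k+2$ steps by choosing its binary digits. In an alternative, let it return every $k+2$ steps to such a cube touching the center of $\mathcal C$, always using the label $\iota^*$. There $\psi\ge2^{-k-2}$. Since $K\ge2(k+2)$, it makes at least $K/(2(k+2))$ visits before stage $K$. Each visit lowers the cost by at least $(\vartheta+1/K)2^{-k-2}$. Therefore
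\[
v^\star(0)\le-\frac{\Gamma'2^{-k}}{8(k+2)}\le-3\eps .
\]

Each evaluation distinguishes at most one alternative from the null problem. Suppose that the algorithm makes at most $T$ evaluations, and run it on the null problem. Some alternative is distinguished with probability at most $T/(M2^{k(n-1)})$. Outside this event, the algorithm gives the same output on both problems. No output is correct for both, so this probability is at least $1/3$. The bound follows from $2^k>\Gamma_*/(48\eps\kappa)$.
\end{proof}

For fixed $n$, $L$, $R$ and $N$, the bounds of Theorems~\ref{thm:up} and~\ref{thm:low} differ by a factor $\tilde O((K/\eps)^3)$.

\begin{remark}
Take $\vartheta=1$ in the proof. The system is then nonexpansive in the norm $|a|+2|z|$, so its value functions are Lipschitz uniformly in $K$. The same argument gives the lower bound with $K$ in place of $\Gamma_*$. Thus the base $K/\eps$ implied by~\cite{Yang} is optimal, up to a logarithm, if one assumes only Lipschitz value functions.
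\end{remark}

\section{Continuous-Time Problems}\label{sec:ct}

Let $W$ be an $l$-dimensional Brownian motion, and consider
\[
dX_t=b(X_t,u_t)\,dt+\varsigma(X_t,u_t)\,dW_t,\qquad
V(x):=\inf_u\E_x\Big[\int_0^1\ell(X_t,u_t)\,dt+q(X_1)\Big].
\]
The infimum is over progressively measurable $\U$-valued controls. The data are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The diffusion may be controlled and degenerate. In this section, constants depend on $n$, $l$ and the bounds on the data. An \emph{evaluation of the Hamiltonian} at $(y,p,Z)$ returns a minimizer over $\U$ of
\[
\ell(y,u)+b(y,u)^\top p+\tfrac12\operatorname{tr}\big(\varsigma\varsigma^\top(y,u)Z\big).
\]
This is a convex program if $\U$ is convex, $b$ is affine in $u$, $\varsigma$ does not depend on $u$, and $\ell$ is convex in $u$.

We use one published estimate~\cite{DJ}, \cite[Section 3.2]{JPR}. Let $v^\star$ be the value of the $K$-stage problem with
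\begin{equation}\label{euler}
A_t=I,\qquad g_t=b/K+\varsigma\,\xi/\sqrt K,\qquad r_t=\ell/K\qquad(t<K),
\end{equation}
where $\xi$ is uniform on $\{-1,1\}^l$. Then $|v^\star-V|\le CK^{-1/4}$.

\begin{corollary}\label{cor:ct}
With probability at least $1-\eps$, the function $V$ can be approximated within $\eps$, uniformly on $[-1,1]^n$, using
\begin{enumerate}
\item[(a)] $\tilde O(|\U|\,\eps^{-n-9})$ operations if $\U$ is finite;
\item[(b)] $\tilde O(\eps^{-n-13})$ operations and evaluations of the Hamiltonian for any compact $\U$.
\end{enumerate}
Every randomized algorithm needs $\Omega(\eps^{-n})$ evaluations of the data, even with $2n+1$ actions.
\end{corollary}

\begin{proof}
It suffices to obtain accuracy $C\eps$ for small $\eps$. Let $R$ be a large multiple of $\sqrt{\log(1/\eps)}$. By Azuma's inequality, under any policy from $\mathcal Z_0$, the chain \eqref{euler} leaves the ball of radius $R-2$ with probability at most $\eps$. Multiply $b$ and $\varsigma$ by a $1$-Lipschitz cutoff that equals one on this ball and vanishes outside radius $R-1$. This changes $v^\star$ by at most $C\eps$ on $\mathcal Z_0$. Assumption~\ref{ass} now holds for large $K$, with $\Gamma=O(1)$. Part (a) follows from \eqref{cost} with $K=\lceil\eps^{-4}\rceil$.

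For (b), take $K=\lceil\eps^{-6}\rceil$. Since $|g_t|\le CK^{-1/2}$, one piece suffices. Let $\mathcal A^{y,u}:=b(y,u)^\top\nabla+\frac12\operatorname{tr}(\varsigma\varsigma^\top(y,u)\nabla^2)$. For $t<K$, replace the expectation in \eqref{res} by
\[
(\hat B_Ic_{t+1})(i)+\frac{h^n}K\sum_{|j-i|\le2\delta}(\mathcal A^{y,u}\phi_I)(i-j)\,c_{t+1}(j).
\]
The derivatives of $\phi_I$ of order $k\le4$ are bounded by $C\sigma^{-k}\phi_{2I}$. Also, $\E g_t=b/K$ and $\E g_tg_t^\top=\varsigma\varsigma^\top/K+O(K^{-2})$, while the third and fourth moments of $g_t$ are $O(K^{-2})$. By Taylor's formula and Lemma~\ref{lem:gauss}(a), the replacement changes each residual by $O(\eta+K^{-2}\sigma^{-4})$, uniformly over $\|c\|_\infty\le2L$. This is $O(\eps/K)$, because $1/\sigma=\tilde O(1/\eps)$.

Duality gaps therefore change by $O(\eps)$, and we may use the modified residuals in Step 1 of Algorithm 1. Minimizing a modified residual over $u$ is one evaluation of the Hamiltonian. Part (b) follows from \eqref{cost}.

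For the lower bound, let $\dot X=u$, where $u$ is zero or a signed coordinate vector, and let $\ell=0$. The set reachable from the origin contains $\Omega(\eps^{-n})$ disjoint open balls of radius $3\eps$. Compare $q=0$ with $q(x)=-(3\eps-|x-x^*|)^+$, where $x^*$ is the center of one of these balls. The last paragraph of the proof of Theorem~\ref{thm:low} applies.
\end{proof}

\section{Conclusions}

For mean-square nonexpansive systems, the horizon enters the curse of dimensionality through the single quantity $\min\{1+\theta K,\sqrt K\}$. When the nonlinearity is strong, the ordinary backward recursion attains this base. When it is weak, the base is attained by one convex program over all stages, and for linear systems and diffusions it depends on the horizon only through a logarithm.

The bounds are sharp in the base of the exponential but leave a polynomial factor undetermined. Their constants and logarithmic factors grow exponentially with $n$, and we have not tested the method numerically. We also do not know whether the factor $\sqrt K$ can be removed when the linear part depends on the action.

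\appendix
\section{Proof of Lemma~\ref{lem:solver}}\label{app}

Let $|c|_j$ be the Euclidean norm of the restriction of $c$ to $\mathcal S_j$. Put $H(c,\omega):=\frac12\sum_j\lambda_j|c|_j^2$, $\alpha:=40s$ and $c^0:=0$. For $k=0,\dots,T$, define
\[
e_j^k(p):=\sum_{l=0}^kp(c^l)+\tfrac12|c^k|_j^2+\alpha|p'|^2 .
\]
Let $p_j^k$ minimize $e_j^k$ over $\operatorname{conv}\mathcal P_j$ up to an error $1/(2T)$. Let $\lambda_j^k$ be proportional to $\exp(-e_j^k(p_j^k)/\alpha)$, and put $\omega^k:=(\lambda_j^k,p_j^k)_j$. Let $c^{k+1}$ minimize
\[
\Phi_k(c):=H(c,\omega^k)-\Lag(c,\omega^k)-\sum_{l=1}^k\Lag(c,\omega^l)
\]
over $[-1,1]^D$. This minimization separates over the coordinates. The output is obtained by averaging $c^k$, $\lambda_j^k$ and $\lambda_j^kp_j^k$ over $k=1,\dots,T$.

\emph{One iteration.} Define
\[
\Omega_k(\omega):=\sum_{l=0}^k\Lag(c^l,\omega)+H(c^k,\omega)+\alpha\sum_j\lambda_j\big(|p_j'|^2+\log\lambda_j\big).
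\]
Strong convexity in $p'$ gives $e_j^k(p)\ge e_j^k(p_j^k)+\frac\alpha2|p'-(p_j^k)'|^2-1/T$ on $\operatorname{conv}\mathcal P_j$. By the definition of $\lambda^k$,
\begin{equation}\label{gibbs}
\Omega_k(\omega)\ge\Omega_k(\omega^k)+\alpha\operatorname{KL}(\lambda\|\lambda^k)+\frac\alpha2\sum_j\lambda_j|p_j'-(p_j^k)'|^2-\frac1T .
\end{equation}
Since $|e_j^k-e_j^{k-1}|\le\sqrt s+1+s/2$, the numbers $e_j^k(p_j^k)$ and $e_j^{k-1}(p_j^{k-1})$ differ by at most $3s$. Hence $\lambda_j^k/\lambda_j^{k-1}\in[1/2,2]$. For $k\ge1$, put
\[
E_k:=\sum_j\Big[\frac{(\lambda_j^k-\lambda_j^{k-1})^2}{\lambda_j^{k-1}}+\lambda_j^{k-1}|(p_j^k-p_j^{k-1})'|^2\Big],\qquad
V_k:=H(c^{k+1}-c^k,\omega^{k-1}),
\]
and put $V_0:=H(c^1,\omega^0)\le s/2$. We use \eqref{gibbs} with the inequality $\operatorname{KL}(\lambda\|\bar\lambda)\ge\sum_j(\lambda_j-\bar\lambda_j)^2/(2\max\{\lambda_j,\bar\lambda_j\})$, and we use the optimality of $c^k$. This gives
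\begin{equation}\label{two}
\Omega_{k-1}(\omega^k)\ge\Omega_{k-1}(\omega^{k-1})+10sE_k-\frac1T,\qquad
\Phi_{k-1}(c^{k+1})\ge\Phi_{k-1}(c^k)+V_k .
\end{equation}

Consider the potential
\[
\Psi_k:=\Phi_k(c^{k+1})+\Omega_k(\omega^k)+\Lag(c^{k+1},\omega^k)-H(c^k,\omega^k).
\]
Expanding $\Phi_k-\Phi_{k-1}$ and $\Omega_k-\Omega_{k-1}$ and using \eqref{two}, we obtain
\begin{align*}
\Psi_k-\Psi_{k-1}\ge{}&V_k+10sE_k-\frac1T-\sum_j\big\langle(\lambda_j^kp_j^k-\lambda_j^{k-1}p_j^{k-1})',\,c^{k+1}-c^k\big\rangle\\
&+\frac12\sum_j(\lambda_j^k-\lambda_j^{k-1})\big(|c^{k+1}|_j^2-|c^{k-1}|_j^2\big).
\end{align*}
By the Cauchy--Schwarz inequality, the first sum is at most $2\sqrt{E_kV_k}$ in absolute value. Since $|c|_j\le\sqrt s$ on the box, the last term is at most $\sqrt{sE_k}\,(\sqrt{2V_k}+2\sqrt{V_{k-1}})$ in absolute value. Together they are at most $10sE_k+(V_k+V_{k-1})/2$. Therefore
\[
\Psi_k-\Psi_{k-1}\ge(V_k-V_{k-1})/2-1/T .
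\]

\emph{The gap.} We have $\Psi_0\ge-1-\alpha\log m$, so summation gives $\Psi_T\ge-2-s/4-\alpha\log m$. The optimality of $c^{T+1}$ has not been used, and we may replace it by any $c\in[-1,1]^D$. By \eqref{gibbs}, for any $\omega$,
\[
\Psi_T\le\sum_{k=1}^T\big[\Lag(c^k,\omega)-\Lag(c,\omega^k)\big]+s+\alpha+2 .
\]
Combining the two bounds and dividing by $T$ proves the estimate on the gap.

\emph{The cost.} By the minimax theorem, the minimum of $e_j^k-\frac12|c^k|_j^2$ over $\operatorname{conv}\mathcal P_j$ equals
\[
\max_{\chi\in\R^{\mathcal S_j},\ |\chi|\le2\alpha}\ \bigg\{(k+1)\min_{p\in\mathcal P_j}p\Big(\frac{\chi+\sum_{l\le k}c^l}{k+1}\Big)-\frac{|\chi|^2}{4\alpha}\bigg\}.
\]
The function in braces is concave and $2$-Lipschitz on the ball. One oracle call gives its value and a supergradient. The ellipsoid method~\cite{NY} finds its maximum within $1/(4T)$ in $\operatorname{poly}(s,\log T)$ calls.

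Let $\mathcal P'$ be the set of functions returned in these calls. The same run is valid with $\mathcal P'$ in place of $\mathcal P_j$. Hence the minima of $e_j^k$ over $\operatorname{conv}\mathcal P'$ and over $\operatorname{conv}\mathcal P_j$ differ by at most $1/(4T)$. We obtain $p_j^k$ by solving the first of these problems within $1/(4T)$. It is a convex quadratic program of size $\operatorname{poly}(s,\log T)$.

With running sums, one iteration therefore costs $(D+m)\operatorname{poly}(s,\log T)$. Finally, $\mathcal P_j$ lies in a space of dimension at most $s+1$. Carath\'eodory reduction after each iteration keeps at most $s+2$ oracle outputs in each running average. \qed

\end{document}
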